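# Rate-Optimal Robust Planning over Continuous Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider worst-case planning over a family of deterministic non-linear systems that can only be simulated. The existing regret bound requires a finite family of $M$ models. After $N$ simulator calls it is of order $(M/N)^{1/\alpha}$, where $\alpha>0$ measures the abundance of near-optimal action sequences. We remove the finiteness assumption with a planner that simulates fewer models as it searches deeper. When the rewards are uniformly Lipschitz in $p\neq\alpha$ parameters, its regret is $O(N^{-1/\max(\alpha,p)})$, and no randomized planner does better. In particular, for $p<\alpha$, a continuum of models is handled at the rate of a single model. For an arbitrary ambiguity set and regularity norm, we determine the minimax regret of deterministic planners up to logarithms.

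## 1 Introduction

Consider a deterministic system $s_{t+1}=T_\theta(s_t,a_t)$ with initial state $s_0$, a set $\mathcal A$ of $K\ge2$ actions, rewards $r_\theta(s,a)\in[0,1]$ and discount factor $\gamma\in(0,1)$. The parameter $\theta$ is only known to belong to an *ambiguity set* $\Theta$. Robust planning looks for an action sequence $\pi=(a_t)$ with the best guaranteed return:

$$
R_\pi(\theta)=\sum_{t\ge0}\gamma^t r_\theta(s_t,a_t),\qquad v^r=\sup_{\pi\in\mathcal A^\infty}\ \inf_{\theta\in\Theta}R_\pi(\theta). \tag{1}
$$

The planner may make $N$ calls to a simulator that maps $(s,a,\theta)$ to the next state and the reward.

Leurent et al. (2019) treated this problem for $|\Theta|=M<\infty$ by extending the optimistic planner of Hren and Munos (2008). Each of their node expansions costs $KM$ calls. If the near-optimal nodes have branching factor $\kappa>1$, their main theorem therefore bounds the simple regret by

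$$
O\big((M/N)^{1/\alpha}\big),\qquad \alpha=\frac{\log\kappa}{\log(1/\gamma)}. \tag{2}
$$

For continuous $\Theta$, they optimize an interval relaxation that need not converge to (1). Leurent et al. (2020) bound the resulting gap for linear systems, but both the gap and the factor $M$ remain. One could also discretize a $p$-dimensional set $\Theta$. Balancing the mesh $M^{-1/p}$ against (2) only leads to $N^{-1/(\alpha+p)}$.

Other robust planners address different objectives. Optimistic minimax search (Buşoniu et al., 2014) faces an opponent with finitely many moves at each step. The planning guarantees of Shazman et al. (2026), Dam et al. (2026) and Massas and Indelman (2026) rest on robust Bellman backups. These require a rectangular ambiguity set, whereas the parameter in (1) is shared by all time steps.

Our method borrows from two lines of work. In planning with a single noisy model, taking fewer samples at larger depths is an idea of Kearns et al. (2002). It reappears in Bubeck and Munos (2010), whose rate also involves the maximum of two exponents, and in Bartlett et al. (2019), who use harmonic allocations. In numerical analysis, sparse grids (Smolyak, 1963) trade resolution in one variable against resolution in another. Minimal-norm interpolation and fooling functions are standard in information-based complexity (Traub et al., 1988; Novak, 1988).

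We make three contributions. Section 2 extends the theorem of Leurent et al. (2019) to arbitrary ambiguity sets, and improves it for regular finite ones. Section 3 proves lower bounds that match up to constants or logarithms. Section 4 applies both to Lipschitz and smooth systems.

## 2 Multilevel planning

Nodes of the look-ahead tree are words $i\in\mathcal A^*$. For $i\in\mathcal A^{t+1}$, let $r_i(\theta)$ be the reward collected at time $t$ when $i$ is played in model $\theta$. We replace the finiteness of $\Theta$ by a bound on these functions.

**Assumption 1 (Structure).** A normed space $(\mathcal V,\|\cdot\|)$ of bounded real functions on $\Theta$ is given, with $\|f\|_\infty\le\|f\|$ and $\|1\|=1$. There are numbers $L_t\ge1$ such that $\|r_i\|\le L_t$ for all $t\ge0$ and $i\in\mathcal A^{t+1}$.

Every finite family satisfies this with the supremum norm and $L_t=1$. The planner does not need to know $L_t$.

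**Definition.** For a node $i$ of depth $d$, let $U_i(\theta)$ be the discounted sum of its $d$ rewards, and set

$$
u_i^r=\inf_\theta U_i(\theta),\qquad v_i^r=\sup_{\pi\in i\mathcal A^\infty}\inf_\theta R_\pi(\theta),\qquad \Delta_d=\frac{\gamma^d}{1-\gamma}.
$$

Since rewards lie in $[0,1]$,

$$
u_i^r\le u_{ia}^r,\qquad u_i^r\le v_i^r\le u_i^r+\Delta_d,\qquad v_i^r=\max_{a}v_{ia}^r. \tag{3}
$$

**Definition.** For $X\subset\Theta$ and real $x\ge0$, the **sampling numbers** are

$$
g_X=\sup\{\|f\|_\infty:\ \|f\|\le1,\ f=0\text{ on }X\},\qquad g(x)=\inf_{|X|\le x}g_X .
$$

The function $g$ is non-increasing and equals $1$ on $[0,1)$. The discounted uncertainty left by $x$ samples of a reward at time $t$ is

$$
\varepsilon_t(x)=\gamma^t\min\{1,\,L_t\,g(x)\}.
$$

For each $l\ge0$, choose a list $X_l$ of $2^l$ points, repetitions allowed, with $g_{X_l}\le2g(2^l)$. Concatenate $X_0,X_1,\dots$ into a sequence $\theta_1,\theta_2,\dots$. To **reconstruct** $r_i$ from its values on a prefix of this sequence, take an interpolant in $\mathcal V$ whose norm is at most twice the infimum over all interpolants. Clip it to $[0,1]$ and call the result $\hat r_i$.

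**Lemma 1 (Reconstruction error).** *Let $i\in\mathcal A^{t+1}$ and $x\ge1$. The reconstruction from $\theta_1,\dots,\theta_{\lfloor x\rfloor}$ satisfies*

$$
\|\hat r_i-r_i\|_\infty\le\min\{1,\ 6L_t\,g(x/4)\}.
$$

*Proof.* The interpolation error vanishes on a list $X_l$ with $2^l>x/4$. See Appendix A.1. ∎

The $k$-th expanded node receives roughly $N/k$ models at most. Precisely, for a pivot $z>0$, which is $z=N$ by default, let

$$
\psi_z(x)=\frac{1}{x\,(2+|\log(x/z)|)^2},\qquad m(x)=\frac{N}{2K}\big(\psi_1(x)+\psi_z(x)\big). \tag{4}
$$

---

**Algorithm 1: Multilevel Robust Planning**

Set $S_0=\{\emptyset\}$ and $\hat U_\emptyset=0$. For $d=0,1,2,\dots$:

1. Let $k_d=|S_0|+\dots+|S_d|$. If $m(k_d)<1$, return any node of $S_d$.
2. For all $i\in S_d$ and $a\in\mathcal A$, simulate action $a$ at node $i$ in the models $\theta_1,\dots,\theta_{\lfloor m(k_d)\rfloor}$.
3. Reconstruct $\hat r_{ia}$, and set $\hat U_{ia}=\hat U_i+\gamma^d\hat r_{ia}$ and $\hat u_{ia}=\inf_{\theta\in\Theta}\hat U_{ia}(\theta)$.
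4. Let $S_{d+1}$ consist of the children whose value $\hat u$ is within $3\Delta_{d+1}$ of the largest.

---

**Remark 1 (On the ordering of sum and infimum).** The infimum is taken over all of $\Theta$, after adding rewards reconstructed at different resolutions. A model that is no longer simulated thus keeps its accurately known early rewards. Only its later, heavily discounted rewards are inferred from other models.

The recommended action $a$ is the first action of the returned node, or any action if that node is the root. Its simple regret is $\mathcal R_N=v^r-v_a^r$. A node $i$ is $\epsilon$-optimal if $v_i^r\ge v^r-\epsilon$.

**Assumption 2 (Number of near-optimal nodes).** There are $C\ge1$ and $\kappa\in[1,K]$ such that, for every $d\ge 0$, at most $C\kappa^d$ nodes of depth $d$ are $\Delta_d$-optimal.

This follows from Assumption 2 of Leurent et al. (2019), with their $\kappa=K\gamma^\beta$. Set

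$$
\tau=\Big\lceil\frac{\log6}{\log(1/\gamma)}\Big\rceil,\qquad B_t=CK^\tau\sum_{d=0}^t\kappa^d .
$$

**Theorem 1 (Regret bound).** *Under Assumptions 1 and 2, for every $N\ge1$ and $z>0$, Algorithm 1 makes at most $N$ calls and returns a node $i$ such that*

$$
\mathcal R_N\ \le\ v^r-u_i^r\ \le\ \frac{36}{\gamma}\sum_{t\ge0}\varepsilon_t\big(m(B_t)/4\big). \tag{5}
$$

*Proof.* Elimination is sound as long as $\Delta_d$ exceeds the total reconstruction error. The survivors at the last such depth are already good enough, whatever happens next. See Appendix A.2. ∎

Since it bounds $v^r-u_i^r$, the guarantee covers the whole returned sequence followed by any continuation.

**Theorem 2 (Convergence rates).** *Let Assumptions 1 and 2 hold, and let $N\ge2$.*

*(a) Suppose that $g(x)\le Ax^{-1/q}$ for all $x>0$, and that $L_t=L\lambda^t$, where $q>0$ and $\lambda\ge1$. Set*

$$
\alpha_\lambda=\frac{\log(\kappa\lambda^q)}{\log(1/\gamma)},\qquad D=\max(q,\alpha_\lambda).
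$$

*For every pivot, $\mathcal R_N=O(N^{-1/D}\log^{1+3/q}N)$. Moreover,*

$$
\mathcal R_N=O\big(N^{-1/D}\big)
$$

*in each of the following cases:*

- *$q>\alpha_\lambda$, with any pivot;*
- *$q<\alpha_\lambda$ and $\kappa>1$, with $z=N^{\alpha/\alpha_\lambda}$, which is the default pivot when $\lambda=1$.*

*(b) Suppose that $|\Theta|=M\le N$, and take $z=N/M$. Then $\mathcal R_N=O((M/N)^{1/\alpha})$ if $\kappa>1$, and $\mathcal R_N=O(\gamma^{cN/M})$ for some $c>0$ if $\kappa=1$.*

*(c) If the hypotheses of (a) and (b) both hold, with $\lambda=1$ and $0<\alpha<q$, then*

$$
\mathcal R_N=O\big(M^{-1/q}(M/N)^{1/\alpha}\big).
$$

*All constants depend only on $K,\gamma,C,\kappa$ and, in (a) and (c), on $A,q,L,\lambda$. In particular, they do not depend on $M$.*

*Proof.* For $q\ne\alpha_\lambda$, the bounds on the terms of (5) decay geometrically away from one dominant depth. See Appendix A.3. ∎

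Part (b) recovers the earlier theorem, up to the constant in the exponent when $\kappa=1$. Parts (a) and (c) go beyond it. With the default pivot, the exponent $D$ is reached without knowing $C$, $\kappa$, $L$ or $\lambda$.

## 3 Lower bounds

In this section, a planner may know all the constants and may call the simulator at any state. Its *worst-case regret* is the supremum of its regret over all systems satisfying Assumptions 1 and 2, for fixed $\Theta,\mathcal V,(L_t),K,\gamma,C,\kappa$.

**Definition.** The **planning modulus** is

$$
\Phi(N)=\sup_{t\ge0}\ \varepsilon_t(N\kappa^{-t}).
$$

**Definition.** The norm is **local**, with constant $c_0\in(0,1]$, if the following holds for every integer $n\ge0$ with $g(n)>0$. There are $n+1$ functions, non-zero on pairwise disjoint sets, that satisfy $\|f\|\le1$ and $\|f\|_\infty\ge c_0\,g(n)$.

**Theorem 3 (Lower bound).** *Let $C\ge4K^\tau$. Every deterministic planner with budget $N$ has worst-case regret at least $\frac12\Phi(N)$. If the norm is local, every randomized planner has worst-case expected regret at least $\frac{c_0}{8}\Phi(4N)$.*

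*Proof.* We hide an unfavourable model below every promising node but one. This combines the near-optimal subtrees of single-model planning (Munos, 2014) with a hard distribution for AND–OR trees in the style of Saks and Wigderson (1986). See Appendix A.4. ∎

**Corollary 1 (Optimality).**

*(a) If $\kappa>1$, there is a constant $c=c(K,\gamma,C,\kappa)$ such that, for $N\ge2$, Algorithm 1 satisfies*

$$
\mathcal R_N\le c\,\log N\cdot\Phi\Big(\frac{N}{c\log^2N}\Big).
$$

*(b) In Theorem 2(a), if also $g(x)\ge A'x^{-1/q}$ for some $A'>0$ and all $x\ge1$, then $\Phi(N)=\Omega(N^{-1/D})$.*

*(c) If $\kappa>1$, then $\Phi(N)\ge\gamma\,(n/N)^{1/\alpha}g(n-1)$ for every integer $1\le n\le N$.*

*Proof.* See Appendix A.5. ∎

For $\kappa>1$, the modulus $\Phi$ is therefore the deterministic minimax regret for every ambiguity set and every norm, up to logarithmic factors in the regret and in the budget.

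## 4 Applications

We consider three norms:

- the supremum norm on a finite set;
- the Lipschitz norm $\max(\|f\|_\infty,\operatorname{Lip}f)$ on a compact metric space;
- for an integer $\sigma\ge1$ and compact $\Theta\subset[0,1]^p$, the $C^\sigma$ norm, defined as the infimum of $\max_{|k|\le\sigma}\|\partial^kF\|_\infty$ over extensions $F\in C^\sigma([0,1]^p)$ of $f$.

On $[0,1]^p$ we use the maximum distance, and we set $\sigma=1$ for the Lipschitz norm. The following estimates are classical in nature (see Novak, 1988).

**Property 1 (Sampling numbers).**

*(a) The supremum norm on $M$ points is local with $c_0=1$, and $g(x)=\mathbf 1\{x<M\}$.*

*(b) The Lipschitz norm is local with $c_0=1/2$. For $n\ge1$, $g(n)=\min\{1,\operatorname{rad}(n)\}$, where $\operatorname{rad}(n)$ is the least covering radius of $n$ points of $\Theta$.*

*(c) For the Lipschitz and $C^\sigma$ norms on a compact $\Theta\subset[0,1]^p$, $g(x)\le A(p,\sigma)\,x^{-\sigma/p}$. If $\Theta$ has non-empty interior, this order is exact and the norm is local.*

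*Proof.* See Appendix A.6. ∎

Assumption 1 can be checked on the one-step dynamics.

**Property 2 (Regular dynamics).** *Suppose that $T_\theta(s,a)$ is $\ell$-Lipschitz in $s$. Suppose also that, as functions of $(s,\theta)$, the dynamics and the reward are either*

- *Lipschitz on a product of metric spaces, with $\sigma=1$; or*
- *$C^\sigma$ on $\mathbb R^n\times[0,1]^p$, with bounded derivatives of orders $1,\dots,\sigma$.*

*Then, for every $\lambda\ge1$ with $\lambda>\ell^\sigma$, Assumption 1 holds for the corresponding norm with $L_t=L\lambda^t$ and some $L$. If $\ell<1$, one may take $\lambda=1$.*

*Proof.* See Appendix A.7. ∎

Table 1 collects the consequences for bounded $L_t$.

**Table 1.** Regret after $N$ calls, for $\kappa>1$, $\lambda=1$, $C\ge4K^\tau$, $p/\sigma\ne\alpha$ and $N\ge M$.

| Ambiguity set | Rewards | Leurent et al. (2019) | Minimax rate, attained by Algorithm 1 |
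|---|---|---|---|
| $M$ models | arbitrary | $(M/N)^{1/\alpha}$ | $(M/N)^{1/\alpha}$ |
| Regular $M$-point grid in $[0,1]^p$ | Lipschitz | $(M/N)^{1/\alpha}$ | $M^{-1/\max(\alpha,p)}(M/N)^{1/\alpha}$ |
| $[0,1]^p$ | Lipschitz | not covered | $N^{-1/\max(\alpha,p)}$ |
| $[0,1]^p$ | $C^\sigma$ | not covered | $N^{-1/\max(\alpha,p/\sigma)}$ |

The upper bounds come from Theorem 2 with $q=p/\sigma$. In the second row they hold for any $M$ points of the cube, and in the last two rows for any compact subset.

The lower bounds come from Theorem 3. For the last two rows, use Corollary 1(b). For the first two, use Corollary 1(c) with $n=1$ or $n=M$, noting that $g(M-1)\ge M^{-1/p}$ on the grid.

The gain in the second row cannot come from a sharper analysis of the earlier planner. On $M$ copies of one model, that planner acts as a single-model planner with budget $N/M$. By Theorem 3, its worst-case regret is then $\Omega((M/N)^{1/\alpha})$.

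By the last row, a contractive system with $\sigma>p/\alpha$ bounded derivatives admits the single-model rate $N^{-1/\alpha}$ over any compact parameter set.

**Remark 2 (On computation).** Our bounds count simulator calls. For Lipschitz rewards on $[0,1]^p$, the arithmetic cost can also be made $O(N)$, for fixed $K$ and $p$.

List the lower corners of the dyadic cubes level by level, without repetition. Reconstruct each reward as a constant on every cube of the finest complete level. With $\lfloor x\rfloor$ samples the error is at most $\min\{1,2L_tx^{-1/p}\}$. Hence Lemma 1, and with it Theorems 1 and 2(a), hold with $g(x)$ replaced by $\min\{1,x^{-1/p}\}$.

It suffices to store the minimum of $\hat U_i$ on each current cube. Cubes only get coarser with depth, so a child's table is obtained by merging entries of its parent's table and adding the new discounted rewards. Each entry is paid for by one simulator call and is read $K$ times for merging.

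## 5 Conclusion

The finiteness assumption in robust optimistic planning can be replaced by regularity in the parameter. The exponents of tree search and of parameter sampling then combine through their maximum, and this is optimal.

Logarithmic gaps remain in the general characterization, on the boundary $q=\alpha_\lambda$, and when $\kappa=1$ and $q<\alpha_\lambda$. The lower bounds allow arbitrary state spaces, so a planner that exploits low-dimensional states may do better. As in the theorem we extend, the benchmark is the best open-loop sequence.

# Supplementary material

## A Detailed proofs

### A.1 Lemma 1

We first check that the lists $X_l$ exist. This is clear when $g(2^l)>0$, so suppose that $g(n)=0$ for $n=2^l$. If $\mathcal V$ had a subspace of dimension $n+1$, some non-zero function of that subspace would vanish on any given $n$ points. Equivalence of norms on the subspace would then give $g(n)>0$. So $\dim\mathcal V\le n$, and some set $X$ of at most $n$ points determines every function of $\mathcal V$. For this set, $g_X=0$.

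The interpolant exists too. If the infimum of the norms is zero, all observed values are zero and we take $f=0$.

Let $l$ be the largest integer with $2^{l+1}-1\le\lfloor x\rfloor$. The sampled points include $X_l$, and $x<2^{l+2}$. Since $r_i$ is itself an interpolant, the chosen one satisfies $\|f\|\le2L_t$. The function $f-r_i$ has norm at most $3L_t$ and vanishes on $X_l$, so

$$
\|f-r_i\|_\infty\le3L_t\,g_{X_l}\le6L_t\,g(2^l)\le6L_t\,g(x/4).
$$

Clipping does not increase the error, and makes it at most $1$. ∎

### A.2 Theorem 1

**Budget.** Put $y=\log(x/z)$. For $y\neq0$, the derivative of $\log\psi_z$ with respect to $y$ is at most $-1+2/(2+|y|)\le0$. Hence $\psi_z$ is non-increasing, and

$$
\sum_{k\ge1}\psi_z(k)\le\int_0^\infty\psi_z(x)\,dx=\int_{\mathbb R}\frac{dy}{(2+|y|)^2}=1.
$$

Since $m$ is non-increasing, the models used at depth $d$ are among those used at depth $d-1$. The states needed in step 2 are therefore available, and the number of calls is at most

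$$
K\sum_d|S_d|\,m(k_d)\le K\sum_{k\ge1}m(k)\le N.
$$

The sets $S_d$ are non-empty and $m(k)\to0$, so the algorithm stops.

**Counting.** We have $6\Delta_d\le\Delta_{d-\tau}$ for $d\ge\tau$. By (3), a $6\Delta_d$-optimal node of depth $d\ge\tau$ thus has a $\Delta_{d-\tau}$-optimal ancestor at depth $d-\tau$. For $d<\tau$ there are at most $K^\tau$ nodes of depth $d$. In both cases,

$$
\#\{i\in\mathcal A^d:\ v_i^r\ge v^r-6\Delta_d\}\le CK^\tau\kappa^d. \tag{6}
$$

**Elimination.** Let

$$
e_t=\min\{1,\,6L_t\,g(m(B_t)/4)\},\qquad E=\sum_{t\ge0}\gamma^te_t.
$$

Since $e_t=1$ for large $t$, we have $0<E\le\Delta_0$. Let $h$ be the largest depth with $\Delta_h\ge E$, so that $\Delta_h<E/\gamma$. By (3), there is an infinite path whose prefixes $i_d^*$ all satisfy $v^r_{i_d^*}=v^r$.

We claim that, for every $d\le h$, the algorithm constructs $S_d$, and

$$
i_d^*\in S_d,\qquad u_i^r\ge v^r-6\Delta_d\quad\text{for all }i\in S_d. \tag{7}
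$$

This holds for $d=0$. Suppose that it holds up to some $d<h$. By (6), $k_t\le B_t$ for all $t\le d$.

If the algorithm stopped at depth $d$, we would have $m(B_t)\le m(k_d)<1$ for all $t\ge d$. Then $e_t=1$ for these $t$, and $E\ge\Delta_d>\Delta_h$, a contradiction. So $S_{d+1}$ is constructed.

Write $\Delta=\Delta_{d+1}\ge E$. Since $m(k_t)\ge m(B_t)$ for $t\le d$, Lemma 1 gives, for every child $j$ of a node of $S_d$,

$$
|\hat u_j-u_j^r|\le\|\hat U_j-U_j\|_\infty\le\sum_{t\le d}\gamma^te_t\le\Delta.
$$

By (3), every child satisfies $\hat u_j\le v^r+\Delta$, while $\hat u_{i^*_{d+1}}\ge v^r-2\Delta$. Thus $i^*_{d+1}$ survives. Any survivor $j$ satisfies

$$
u_j^r\ge\hat u_j-\Delta\ge\hat u_{i^*_{d+1}}-4\Delta\ge v^r-6\Delta.
$$

This proves (7).

The returned node $i$ belongs to $S_h$ or descends from a node of $S_h$. As $u^r$ does not decrease along a path,

$$
v^r-u_i^r\le6\Delta_h\le\frac{6E}{\gamma}\le\frac{36}{\gamma}\sum_{t\ge0}\varepsilon_t\big(m(B_t)/4\big).
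$$

Finally, the recommended action satisfies $v_a^r\ge u_i^r$. ∎

### A.3 Theorem 2

Let $b_t=\varepsilon_t(m(B_t)/4)\le\gamma^t$, and write

$$
\frac{m(B_t)}4=\frac{N}{8K\kappa^t\omega_t},\qquad \omega_t=\frac{\kappa^{-t}}{\psi_1(B_t)+\psi_z(B_t)}.
$$

We have $\kappa^t\le B_t=O((t+1)\kappa^t)$, and $B_t=O(\kappa^t)$ when $\kappa>1$. Keeping only $\psi_1$ gives

$$
\omega_t=O\big((t+1)^3\big). \tag{8}
$$

When $\kappa>1$ and $z=\kappa^H$ for a real $H$, keeping only $\psi_z$ gives

$$
\omega_t=O\big((1+|t-H|)^2\big). \tag{9}
$$

**(a)** Since $\kappa\lambda^q=\gamma^{-\alpha_\lambda}$, the hypotheses yield

$$
b_t\le c\,\gamma^t\big(\gamma^{-\alpha_\lambda t}\omega_t/N\big)^{1/q},\qquad c=AL(8K)^{1/q}. \tag{10}
$$

If $q>\alpha_\lambda$, then by (8)

$$
\sum_tb_t\le cN^{-1/q}\sum_t\gamma^{(1-\alpha_\lambda/q)t}\omega_t^{1/q}=O(N^{-1/q}).
$$

If $q\le\alpha_\lambda$, define $H$ by $\gamma^H=N^{-1/\alpha_\lambda}$. The terms with $t\ge H$ sum to at most $\gamma^H/(1-\gamma)$. For $t<H$, (10) reads

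$$
b_t\le c\,\gamma^H\,\gamma^{(\alpha_\lambda/q-1)(H-t)}\,\omega_t^{1/q}.
$$

By (8), these terms sum to $O(\gamma^H(H+1)^{1+3/q})$, which gives the general bound. If $q<\alpha_\lambda$, $\kappa>1$ and $z=N^{\alpha/\alpha_\lambda}$, then $z=\kappa^H$. By (9) and the geometric decay in $H-t$, they sum to $O(\gamma^H)$.

**(b)** With $w=z/B_t$,

$$
\frac{m(B_t)}4\ge\frac{N}{8K}\psi_z(B_t)=\frac M{8K}\cdot\frac{w}{(2+|\log w|)^2}.
$$

This is at least $M$ once $w\ge w_0$, for some $w_0=w_0(K)$. Since $g(M)=0$, we get $b_t=0$ whenever $B_t\le z/w_0$.

If $\kappa=1$, only the terms with $t+1>z/(w_0CK^\tau)$ remain, which gives the exponential bound. If $\kappa>1$, write $z=\kappa^H$. Only terms with $t\ge H-O(1)$ remain, and they sum to $O(\gamma^H)=O((M/N)^{1/\alpha})$.

**(c)** Substituting $N=M\kappa^H$ in (10) gives

$$
b_t\le c\,\gamma^HM^{-1/q}\,\gamma^{(1-\alpha/q)(t-H)}\,\omega_t^{1/q}.
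$$

By (9), the sum over $t\ge H-O(1)$ is $O(\gamma^HM^{-1/q})$. ∎

### A.4 Theorem 3

**The instances.** Fix $t\ge0$ and let $W=\lceil\kappa^t\rceil$. Choose a subtree $\mathcal G$ without leaves that contains exactly two first actions, each with $\lceil\kappa^{d-1}\rceil$ descendants at every depth $d\ge1$. It exists because

$$
\lceil\kappa^{d-1}\rceil\le\lceil\kappa^d\rceil\le K\lceil\kappa^{d-1}\rceil.
$$

It has at most $4\kappa^d$ nodes at depth $d$. Call its $2W$ nodes of depth $t+1$ *special*, and set

$$
r_j=\begin{cases}\tfrac12-f_j&\text{if } j\text{ is special},\\ \tfrac12&\text{if } j\in\mathcal G\text{ is not special},\\ 0&\text{if } j\notin\mathcal G.\end{cases}
$$

These rewards are realized by the system $T_\theta(i,a)=ia$, $r_\theta(i,a)=r_{ia}(\theta)$. For $t\ge1$, the uncertainty can also be placed entirely in the dynamics, with $T_\theta((i,x),a)=(ia,\theta)$ and $r((i,x),a)=r_{ia}(x)$. In both versions, a call reveals at most one value of one function $f_j$.

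For $\eta\in(0,\frac12]$, call $f$ a *trap* if $\|f\|\le L_t/2$ and $\sup f=\|f\|_\infty=\eta$. Call an instance *planted at $j^*$* if $f_{j^*}=0$ and every other special node carries a trap. Such an instance has three properties.

1. Its rewards lie in $[0,1]$ and satisfy Assumption 1, because $\|\frac12-f_j\|\le\frac12+\frac{L_t}2\le L_t$.
2. A path through $j^*$ that stays in $\mathcal G$ has return $\Delta_0/2$, and no path has a larger worst-case return. A path that avoids $j^*$ meets a trap or a zero reward at time $t$. Hence every action other than the first action of $j^*$ has regret at least $\gamma^t\eta$.
3. It satisfies Assumption 2. Indeed, let $i$ have depth $d\ge\tau$. If its ancestor at depth $d-\tau$ is outside $\mathcal G$, then $v_i^r\le v^r-\Delta_{d-\tau}/2\le v^r-3\Delta_d$. So at most $4K^\tau\kappa^d$ nodes of depth $d$ are $\Delta_d$-optimal. This count also holds for $d<\tau$.

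**Deterministic planners.** Let $n=\lfloor N/W\rfloor$, so that $g(n)\ge g(N\kappa^{-t})$. We may assume that $g(n)>0$. Take

$$
0<\eta<\tfrac12\min\{1,L_tg(n)\}.
$$

For any set of at most $n$ points, some $f$ with $\|f\|\le1$ vanishes there and satisfies $\|f\|_\infty>2\eta/L_t$. Rescaling $f$, and changing its sign if necessary, gives a trap that vanishes on these points.

At each special node, answer $\frac12$ to the first $n$ calls. If a further call is made there, fix a trap vanishing on the first $n$ points and answer according to it from then on. Since $W(n+1)>N$, each of the two first actions of $\mathcal G$ still has an unfixed special descendant when the planner stops.

Choose such a node $j^*$ under an action that was not recommended, and set $f_{j^*}=0$. Give every other unfixed special node a trap vanishing on its queried points. This planted instance agrees with all the answers, and the regret is at least $\gamma^t\eta$. Taking the supremum over $\eta$ and $t$ gives $\frac12\Phi(N)$.

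**Randomized planners.** Let $n=\lfloor4N/W\rfloor$, again with $g(n)>0$, and let

$$
\eta=\frac{c_0}2\min\{1,L_tg(n)\}.
$$

By locality and rescaling, there are $n+1$ traps that are non-zero on pairwise disjoint sets, which we call cells. In the *reference run*, every special node receives one of these traps, independently and uniformly. Say that node $j$ is *hit* if it is queried in the cell of its trap, and let $N_j$ be the number of calls at $j$.

Condition on the planner's random seed and on the traps of all nodes other than $j$. Let $\nu\le n+1$ be the number of distinct cells queried at $j$ in the run where $f_j=0$. The reference run coincides with that run until $j$ is hit, so the conditional probability of a hit is $\nu/(n+1)$. Moreover, the reference run queries the $k$-th of these cells whenever the trap is in none of the first $k-1$. The conditional expectation of $N_j$ is therefore at least

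$$
\sum_{k=1}^\nu\Big(1-\frac{k-1}{n+1}\Big)\ge\frac\nu2.
$$

Removing the conditioning and summing over $j$,

$$
\sum_j\mathbb P(j\text{ is hit})\le\frac{2}{n+1}\sum_j\mathbb E N_j\le\frac{2N}{n+1}\le\frac W2.
$$

Now draw $j^*$ uniformly among the $2W$ special nodes, independently of everything else, and remove its trap. The reference run hits $j^*$ with probability at most $1/4$. It recommends the first action of $j^*$ with probability at most $1/2$.

With probability at least $1/4$, neither event occurs. The run on the planted instance then equals the reference run, and has regret at least $\gamma^t\eta$. Some planted instance thus has expected regret at least

$$
\frac{\gamma^t\eta}4\ge\frac{c_0}8\,\varepsilon_t(4N\kappa^{-t}).
$$

Taking the supremum over $t$ concludes the proof. ∎

### A.5 Corollary 1

**(a)** Let $H$ be the least integer with $\kappa^H>N$, so that $H=O(\log N)$. For $t<H$, keeping only $\psi_1$ in (4) gives $m(B_t)/4\ge N'\kappa^{-t}$, where $N'=N/(c\log^2N)\le N$ and $c$ is large enough. Each of these $H$ terms of (5) is at most $\Phi(N')$. Since $N'\kappa^{-H}<1$, we also have $\gamma^H=\varepsilon_H(N'\kappa^{-H})\le\Phi(N')$. The remaining terms therefore sum to at most $\Phi(N')/(1-\gamma)$.

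**(b)** The depth $t=1$ gives $\Phi(N)\ge\gamma g(N)\ge\gamma A'N^{-1/q}$. If $\alpha_\lambda>0$, take the least $t$ with $(\kappa\lambda^q)^t>N$, so that $\gamma^t\ge\gamma N^{-1/\alpha_\lambda}$. Either $N\kappa^{-t}<1$, and then $g(N\kappa^{-t})=1$, or

$$
L_t\,g(N\kappa^{-t})\ge A'\big((\kappa\lambda^q)^t/N\big)^{1/q}\ge A'.
$$

In both cases, $\Phi(N)\ge\gamma\min(1,A')N^{-1/\alpha_\lambda}$.

**(c)** Take the least $t$ with $N\kappa^{-t}<n$. Then $t\ge1$ and $\kappa^{t-1}\le N/n$, so $\gamma^t\ge\gamma(n/N)^{1/\alpha}$. Moreover, $\min\{1,L_tg(N\kappa^{-t})\}\ge g(n-1)$. ∎

### A.6 Property 1

For $n=0$, the constant function $1$ satisfies the locality condition for every norm.

**(a)** The indicator of an unsampled point shows that $g(x)=1$ for $x<M$, and sampling all points gives $g(M)=0$. The indicators of the points also give locality.

**(b)** A function of norm at most $1$ that vanishes on $X$ is bounded in absolute value by $\min\{1,\operatorname{dist}(\cdot,X)\}$. This bound is itself such a function, which gives the formula for $g$.

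If $g(n)>0$, repeatedly choosing a farthest point yields $n+1$ points $x_l$ at mutual distances at least $g(n)$. The functions $\max\{0,\ g(n)/2-\operatorname{dist}(\cdot,x_l)\}$ then give locality.

**(c)** Cover $[0,1]^p$ by $k^p$ closed cubes of side $1/k$. For the Lipschitz norm, one point of $\Theta$ in each cube that meets $\Theta$ gives $g(k^p)\le1/k$.

For the $C^\sigma$ norm, let $Q$ be a cube that meets $\Theta$. The restrictions to $\Theta\cap Q$ of polynomials of degree less than $\sigma$ form a space of dimension $J'\le J=\binom{\sigma-1+p}{p}$. Choose $J'$ points of $\Theta\cap Q$ that maximize the absolute interpolation determinant. By Cramer's rule, the associated Lagrange functions are bounded by $1$ on $\Theta\cap Q$.

Let $f$ vanish at these points, with $\|f\|\le1$. Taylor's formula, applied to an extension of norm at most $2$, gives a polynomial $P$ of degree less than $\sigma$ with $|f-P|\le ck^{-\sigma}$ on $\Theta\cap Q$. Lagrange interpolation then gives $|P|\le Jck^{-\sigma}$ on $\Theta\cap Q$. Hence

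$$
g(Jk^p)\le(J+1)\,c\,k^{-\sigma}.
$$

For both norms, the upper bound follows because $g$ is non-increasing and at most $1$.

If $\Theta$ contains a cube, divide that cube into $\lceil(n+1)^{1/p}\rceil^p$ equal parts and place a rescaled smooth bump inside each. This gives at least $n+1$ disjointly supported functions of norm at most $1$ and height at least $c'(n+1)^{-\sigma/p}$. One of them vanishes on any given $n$ points, so $g(n)\ge c'(n+1)^{-\sigma/p}$. Comparing their height with the upper bound on $g(n)$ proves locality. ∎

### A.7 Property 2

Let $\mu=\lambda^{1/\sigma}$, so that $\mu\ge1$ and $\mu>\ell$. Fix an action sequence. None of the constants below depends on it.

In the Lipschitz case, let $\delta(t)$ be the Lipschitz constant of $\theta\mapsto s_t$. Then $\delta(0)=0$ and $\delta(t+1)\le\ell\delta(t)+c$, so $\delta(t)=O(\mu^t)$. Composing with the reward gives the claim.

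In the smooth case, let $\delta_k(t)$ be the supremum norm of the $k$-th derivative of $\theta\mapsto s_t$. We show by induction on $k\le\sigma$ that $\delta_k(t)=O(\mu^{kt})$.

By the chain rule, the $k$-th derivative of $s_{t+1}$ equals $\partial_sT\cdot\partial_\theta^ks_t$ plus finitely many other terms. Each of these is a bounded derivative of $T$ applied to derivatives of $s_t$ whose orders are less than $k$ and sum to at most $k$. Therefore

$$
\delta_k(t+1)\le\ell\,\delta_k(t)+c\,\mu^{kt},\qquad\delta_k(0)=0.
$$

Since $\ell<\mu^k$, this gives $\delta_k(t)\le c\mu^{kt}/(\mu^k-\ell)$. Applying the chain rule once more, all derivatives of the reward at time $t$, up to order $\sigma$, are $O(\mu^{\sigma t})=O(\lambda^t)$. ∎
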